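# Spurious Local Minima in Low-Rank Tensor CP Decomposition: Their Maximal Number and Their Persistence under Over-Parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for block-randomized stochastic algorithms for the canonical polyadic decomposition (CPD) typically guarantee only stationarity. We determine how many stationary points can be stable and wrong when the tensor has exact rank $R$ and its factor matrices have full column rank. For every order $N\ge3$ and all large $R$, we construct an open set of positive factor matrices with the following property. For every number $K$ of fitted components with $R\le K\le cR^2$, the least squares loss has at least $2^{cR^2}$ inequivalent nondegenerate spurious local minimizers. Up to the absolute constant $c$, the count is optimal for $K=R$ and fixed $N$, and the range of $K$ is optimal for $N=3$. Each minimizer traps the momentum block-randomized algorithm with high probability from nearby starting points, under small Robbins–Monro stepsizes. These are worst-case instances, with no bound on their conditioning. A variant has bounded condition numbers and $2^{\Omega(R)}$ spurious minimizers of constant relative error.

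**Key words:** *canonical polyadic decomposition, spurious local minima, over-parameterization, momentum, stochastic gradient*

**Mathematics Subject Classification:** *15A69, 90C26, 90C15*

## 1 Introduction

The CPD is useful in data analysis largely because its latent factors are identifiable. Consider a tensor of order $N\ge3$,

$$\mathcal X=\sum_{r=1}^R A^*_{(1)}(:,r)\otimes\cdots\otimes A^*_{(N)}(:,r),\qquad A^*_{(n)}\in\mathbb R^{I_n\times R}.\tag{1.1}$$

If every $A^*_{(n)}$ has full column rank, then $\mathcal X$ has rank $R$, the decomposition is unique, and it can be found by an eigenvalue computation [13]. In practice one usually chooses a *width* $K\ge R$ and minimizes

$$f_K(A)=\frac12\Big\|\mathcal X-\sum_{s=1}^K t_s\Big\|_F^2,\qquad t_s=A_{(1)}(:,s)\otimes\cdots\otimes A_{(N)}(:,s),\tag{1.2}$$

often under the constraints $A_{(n)}\ge0$.

Scaling and permuting columns produce trivial copies of every minimizer. To discount them, we regard $f_K$ as a function of $(t_1,\dots,t_K)\in\mathcal M^K$, where $\mathcal M$ is the manifold of nonzero rank-one tensors. We use the following terms.

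1. A local minimizer is *nondegenerate* if the Hessian on $\mathcal M^K$ is positive definite.
2. It is *spurious* if $f_K>0$ there.
3. Two minimizers are *equivalent* if their terms $t_s$ agree up to order.

A nondegenerate minimizer is surrounded by a barrier in the loss and survives small changes in the data.

Fu et al. [7] proposed the BrasCPD algorithm, and Wang, Cui and Han [19] added momentum to obtain mBrasCPD. At iteration $k$, mBrasCPD draws a mode $n$ and a set $\mathcal F$ of $B$ mode-$n$ fibers uniformly at random. It changes only the $n$th factor:

$$\begin{aligned}
G^{(k)}_{(n)}&=\tfrac1B\big(A^{(k)}_{(n)}H_{(n)}(\mathcal F,:)^T-X_{(n)}(\mathcal F,:)^T\big)H_{(n)}(\mathcal F,:),\\
A^{(k+1)}_{(n)}&=\operatorname{Prox}\big(A^{(k)}_{(n)}-\alpha_kG^{(k)}_{(n)}+\beta(A^{(k)}_{(n)}-A^{(k-1)}_{(n)})\big).
\end{aligned}\tag{1.3}$$

Here $X_{(n)}$ is the mode-$n$ unfolding, which has $J_n=\prod_{m\ne n}I_m$ rows, and $H_{(n)}$ is the Khatri–Rao product of the other current factors. We take $\operatorname{Prox}$ to be the identity or the projection onto the nonnegative matrices.

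The theorem in [19] concerns stationarity, whereas the synthetic experiments there measure the distance to the true nonnegative factors. This raises the question of whether a stable stationary point must be the true decomposition when that decomposition is exact and unique. If not, one wants to know how many wrong ones there can be, and whether extra components remove them.

For matrices, least squares factorization has no spurious local minima [2]. Related results hold for a regularized Tucker problem [6] and for objectives designed for orthogonal components [8, 12]. For (1.2), local convergence of alternating least squares is studied in [11, 17]. Families of critical points of symmetric formulations are constructed in [1]. Wang et al. [20] exhibit a bad local minimum of an over-parameterized symmetric formulation, and show that a modified gradient method succeeds at polynomial width. Flat minima caused by redundant components can often be left without increasing the loss, which is why we insist on nondegeneracy.

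A related algebraic question is how many isolated decompositions a tensor can have. A general complex $m\times m\times R$ tensor with $R=(m-1)^2+1$ has $\binom DR=2^{\Theta(R^{3/2})}$ decompositions, where $D=\binom{2m-2}{m-1}$; see [3, 10]. We know of no earlier family with faster growth.

In this paper we prove the following results.

- For all large $R$, an open set of positive, full-column-rank factors has at least $2^{cR^2}$ nondegenerate spurious minimizers at every width $R\le K\le cR^2$ (Theorem 3.3).
- There are never more than $(2N-1)^{NRK}$ inequivalent nondegenerate minimizers, and the unconstrained loss has no barriers when $K\ge R^{N-1}$ (Theorem 3.4). For fixed $N$, the maximal count at the exact rank is therefore $2^{\Theta(R^2)}$. For $N=3$, the worst-case width needed to remove all barriers is $\Theta(R^2)$.
- Exponentially many spurious minimizers also occur with bounded condition numbers and constant relative error (Corollary 3.5).
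- Each minimizer in Theorem 3.3 is a local trap for (1.3) under small Robbins–Monro stepsizes, for every $\beta\in[0,1)$ (Theorem 3.6).

The count comes from the matrix equation $Y^2+\Lambda Y\Gamma=T$. We show that it can have $2^{n^2/6}$ real solutions of size $n\times n$, using the weights of Strassen's degeneration of matrix multiplication [16]. We then encode its $n^2$ unknowns with only $O(n)$ rank-one terms. Adjoining rank-one slices to absorb part of a tensor is a device familiar from hardness reductions [9, 15]. The version developed here also keeps every decomposition nondegenerate.

Section 2 constructs tensors with many decompositions and with very long ones. Section 3 derives the results on the landscape and on the algorithm. Section 4 gives two explicit examples, and Section 5 concludes.

## 2 Constructions

### 2.1 Regular decompositions

We work in a product $V_1\otimes V_2\otimes V_3$ of real coordinate spaces. Besides rank-one terms we allow two auxiliary kinds of summand, which will be eliminated afterwards.

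**Definition 2.1.** A *summand* is one of the following.

- A *term* $a\otimes b\otimes c\neq0$. Its tangent space consists of the tensors $\dot a\otimes b\otimes c+a\otimes\dot b\otimes c+a\otimes b\otimes\dot c$.
- A *fiber summand* $S\otimes v$. Here $v$ is a vector in mode 1 or mode 2, and $S\ne0$ is a fixed matrix of rank at most 5 in the other two modes. Its tangent space consists of all $S\otimes\dot v$.
- A *block summand of size $n$*, namely a value $\mathcal L(Y)$ of a fixed injective map
$$\mathcal L(Y)=\sum_{k=1}^3(E_kYF_k^T)\otimes z_k,\qquad Y\in\mathbb R^{n\times n}.$$
Its tangent space is the image of $\mathcal L$.

A decomposition of a tensor into summands is *regular* if their tangent spaces form a direct sum.

A *family* is a finite set of regular decompositions of one tensor with two further properties. All members use the same list of matrices $S$ and maps $\mathcal L$. There are also linear forms $\varphi_i$ on $V_i$ such that $\varphi_1\otimes\varphi_2\otimes\varphi_3$ is positive on every term of every member.

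For decompositions into terms only, regularity makes sense in any order and means that the condition number of [4] is finite. At zero residual the Hessian of (1.2) is $\|\sum_s\dot t_s\|_F^2$. Hence the regular decompositions into terms are exactly the nondegenerate minimizers with zero loss.

**Lemma 2.2.** *Regularity is preserved when coordinates are added to any mode. The union of regular decompositions into terms, placed on disjoint coordinates in every mode, is regular.*

*Proof.* Add a basis vector $e$ to one mode. Each tangent space is either unchanged or gains one direction $e\otimes C_j$, where $C_j$ is the part of the summand in the other modes. The $e$-component of a linear relation reads $\sum_j\theta_jC_j=0$.

For any old vector $v\ne0$, the tensors $\theta_jv\otimes C_j$ are old tangent vectors with sum zero. Thus all $\theta_j$ vanish, and the remaining relation is trivial by regularity.

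For the second claim, a tangent vector has at most one index outside its own group of coordinates. Tangent vectors from different groups therefore have disjoint supports. □

Let $\mathcal P\subset\{0,1\}^5$ consist of the 17 points with $0$, $1$, $2$ or $5$ ones. Give these points the weights $\kappa_p=6,-3,1,-1$, respectively. Put $g_p=(1,p)\in\mathbb R^6$, with coordinates numbered from $0$.

**Lemma 2.3.**

1. *Up to scale, the only linear relation among the matrices $g_pg_p^T$ is $\sum_p\kappa_pg_pg_p^T=0$.*
2. *If $y_0=z_0=0$ and $yg_q^T+g_qz^T$ lies in their span for some $q\in\mathcal P$, then $y=z=0$.*
3. *For any matrix $S$ of rank at most 5 there are vectors $x_p,y_p$ with*
$$\sum_p\kappa_px_pg_p^T=0,\qquad\sum_p\kappa_pg_py_p^T=0,\qquad\sum_p\kappa_px_py_p^T=S.$$

*Proof.* (1) The distinct entries of $g_pg_p^T$ are $1$, $p_i$ and $p_ip_j$ with $i<j$. Their weighted sums are $6-15+10-1$, $-3+4-1$ and $1-1$, all zero. The evaluation matrix of these 16 monomials at the 16 points with at most two ones is unitriangular. So there is no other relation.

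(2) Every matrix $Z$ in the span is symmetric and satisfies $Z_{ii}=Z_{0i}$. Comparing $Z_{0i}$ with $Z_{i0}$ gives $y=z$. Then $2q_iy_i=y_i$ with $q_i\in\{0,1\}$, so $y_i=0$.

(3) Equip $\mathbb R^{17}$ with the nondegenerate form $\langle\xi,\eta\rangle=\sum_p\kappa_p\xi_p\eta_p$. By (1), the six coordinates of $g_p$, viewed as functions of $p$, span a totally isotropic space $W$ of dimension 6. The form therefore has rank $11-6=5$ on $W^\perp$.

Choose $\xi^i,\eta^i\in W^\perp$, $1\le i\le5$, with $\langle\xi^i,\eta^j\rangle=\delta_{ij}$. Write $S=\sum_{i=1}^5a_ic_i^T$, and take $x_p=\sum_i\xi^i_pa_i$ and $y_p=\sum_i\eta^i_pc_i$. □

**Lemma 2.4.** *In a family, a fiber summand can be replaced by 17 terms, with the other summands unchanged. The result is a family for a tensor in a larger space.*

*Proof.* By symmetry, let the summand be $S\otimes v$ with $v$ in mode 2. Add a copy of $\mathbb R^6$ to each of modes 1 and 3, and add basis vectors $f_p$, $p\in\mathcal P$, to mode 2. Using Lemma 2.3(3), set

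$$w_p=\kappa_p(g_p+x_p)(g_p+y_p)^T,$$

where $g_p$ occupies the new coordinates and $x_p,y_p$ the old ones. Then $\sum_pw_p=S$. Replace $S\otimes v$ by the terms $w_p\otimes(f_p+v)$. The total changes by $\sum_pw_p\otimes f_p$, which is the same for all members.

To prove regularity, consider a relation

$$\sum_p\big[\dot w_p\otimes(f_p+v)+w_p\otimes\dot b_p\big]+\mathcal O=0.\tag{2.1}$$

Here $\dot w_p=\dot a_p(g_p+y_p)^T+(g_p+x_p)\dot c_p^T$, and $\mathcal O$ is a sum of tangent vectors of the other summands. Every nonzero entry of $\mathcal O$ has at most one new index. After absorbing multiples of $w_p\otimes(f_p+v)$ into $w_p\otimes\dot b_p$, we may assume that the new coordinate numbered $0$ vanishes in both $\dot a_p$ and $\dot c_p$.

Fix $q$, and let $\theta_p$ be the $f_q$-coordinate of $\dot b_p$. The $f_q$-component of (2.1) shows that

$$\dot w_q+\sum_p\theta_pw_p$$

is supported on the old-by-old block. Apply Lemma 2.3(2) and then Lemma 2.3(1) to its new-by-new block. The new parts of $\dot a_q$ and $\dot c_q$ vanish, and all $\theta_p$ are equal. Hence $\sum_p\theta_pw_p$ is a multiple of $S$. The two mixed blocks now give $\dot a_q=\dot c_q=0$.

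Thus every $\dot w_q$ is zero. The part of (2.1) that is new in both modes 1 and 3 forces all $\dot b_p$ to equal one vector $\dot b$. The relation becomes $S\otimes\dot b+\mathcal O=0$, which is trivial by Lemma 2.2.

Finally, extend $\varphi_1$ and $\varphi_3$ by a large positive multiple of the new coordinate numbered $0$. Give $\varphi_2(f_p)$ the sign of $\kappa_p$ and a large modulus. Since the family is finite, all new terms then have positive value. □

**Proposition 2.5.** *In a family, a block summand of size $n$ can be replaced by $85n$ terms, with the other summands unchanged. The result is a family for a tensor in a larger space.*

*Proof.* By Lemma 2.4 it suffices to replace the block summand by $5n$ fiber summands.

Add $n$ coordinates to each of modes 1 and 2. Let the columns of $E_0$ and $F_0$ be the respective new basis vectors. Add basis vectors $d_0,\dots,d_3$ to mode 3. For matrices $U_0,\dots,U_3,V$ with $n$ columns, consider

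$$\sum_{k=0}^3(U_kF_0^T-E_kV^T)\otimes d_k+\sum_{k=1}^3(U_kF_k^T)\otimes z_k.\tag{2.2}$$

Each of the $5n$ columns of $U_0,\dots,U_3,V$ multiplies a fixed nonzero matrix of rank at most 4. So (2.2) is a sum of $5n$ fiber summands. It equals $\mathcal L(Y)$ when $U_k=E_kY$ and $V^T=YF_0^T$.

Suppose that a tensor (2.2) and tangent vectors of the other summands add up to zero. The latter have no entry with two new indices. Therefore $U_kF_0^T-E_kV^T$ vanishes on the new rows and on the new columns.

The new rows for $k=0$ give $V^T=HF_0^T$ with $H=E_0^TU_0$. The new columns then give $U_k=E_kH$ for all $k$. Hence (2.2) equals $\mathcal L(H)$. By Lemma 2.2, this tensor and all the other tangent vectors vanish. Since $\mathcal L$ is injective, $H=0$, and so $U_k=0$ and $V=0$. □

### 2.2 Many decompositions

**Lemma 2.6.** *For every $n\ge1$ there are real $n\times n$ matrices $T,\Lambda,\Gamma$, with $\Lambda$ and $\Gamma$ diagonal, such that*

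$$Y^2+\Lambda Y\Gamma=T\tag{2.3}$$

*has at least $2^{n(n+1)/6}$ real solutions at which the derivative $H\mapsto HY+YH+\Lambda H\Gamma$ is invertible.*

*Proof.* Number the indices from $0$ to $\nu=n-1$, and let $\Delta=\{(i,j):i+j\le\nu\}$. The weights $\omega(i,j)=i^2+2ij-2\nu i$ satisfy

$$\omega(i,j)+\omega(j,k)+\omega(k,i)+\nu^2=(i+j+k-\nu)^2.$$

Put $Y_{ij}=\varepsilon^{\omega(i,j)}y_{ij}$, with $y_{ij}=0$ outside $\Delta$. For $(i,k)\in\Delta$, impose

$$1=\varepsilon^{\omega(k,i)+\nu^2}(Y^2)_{ik}=\sum_j\varepsilon^{(i+j+k-\nu)^2}y_{ij}y_{jk}.\tag{2.4}$$

The right side is a polynomial in $\varepsilon$, and at $\varepsilon=0$ only $j=\nu-i-k$ contributes. The system then reads

$$y_p\,y_{\sigma(p)}=1\quad(p\in\Delta),\qquad\sigma(i,j)=(j,\nu-i-j).$$

The map $\sigma$ permutes $\Delta$ and satisfies $\sigma^3=\mathrm{id}$. It therefore has at least $|\Delta|/3=n(n+1)/6$ orbits.

Choosing a constant value $\pm1$ on each orbit gives a solution. On each orbit the Jacobian is $\pm(I+\sigma)$, which is invertible because $\sigma^3=I$. By the implicit function theorem, all these solutions persist with invertible Jacobians for a small $\varepsilon>0$. Fix such an $\varepsilon$. Let $T_{ik}$ be the value of $(Y^2)_{ik}$ prescribed by (2.4) on $\Delta$, and let $T_{ik}=0$ elsewhere.

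Now take $\Lambda_{ii}=L^{2i}$ and $\Gamma_{kk}=L^{2k-2\nu-1}$. As $L\to\infty$, the product $\Lambda_{ii}\Gamma_{kk}$ tends to $0$ on $\Delta$ and to $\infty$ off $\Delta$. Divide the equations of (2.3) outside $\Delta$ by this product. The resulting system converges, in $C^1$ on bounded sets, to

$$(Y^2)_{ik}=T_{ik}\ \text{ on }\Delta,\qquad Y_{ik}=0\ \text{ off }\Delta.$$

The solutions already found have invertible Jacobians for this limit system. They therefore persist for large $L$. □

**Proposition 2.7.** *For every $n\ge1$ there is a family of at least $2^{n(n+1)/6}$ inequivalent decompositions, each consisting of $341n$ terms.*

*Proof.* Work in $\mathbb R^{2n}\otimes\mathbb R^{2n}\otimes\mathbb R^2$, with basis $s_0,s_1$ in mode 3. For a solution $Y$ from Lemma 2.6, define

$$a_j=(e_j,Ye_j),\qquad b_j=(e_j,Y^Te_j),\qquad c_j=s_0+js_1\qquad(1\le j\le n).$$

With $D=\operatorname{diag}(1,\dots,n)$, we have

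$$\sum_ja_j\otimes b_j\otimes c_j=\begin{pmatrix}I&Y\\Y&Y^2\end{pmatrix}\otimes s_0+\begin{pmatrix}D&DY\\YD&YDY\end{pmatrix}\otimes s_1.$$

We use four block summands of size $n$. The first map is

$$\mathcal L_0(H)=\begin{pmatrix}0&H\\H&-\Lambda H\Gamma\end{pmatrix}\otimes s_0.$$

The maps $\mathcal L_1,\mathcal L_2,\mathcal L_3$ place their arguments in blocks $(1,2)$, $(2,1)$, $(2,2)$ of the slice $s_1$. Add $\mathcal L_0(-Y)$, $\mathcal L_1(-DY)$, $\mathcal L_2(-YD)$ and $\mathcal L_3(-YDY)$ to the $n$ terms. By (2.3) the total is

$$\operatorname{diag}(I,T)\otimes s_0+\operatorname{diag}(D,0)\otimes s_1,$$

independently of $Y$.

Consider a relation among the tangent spaces, normalized by $\dot a_j(j)=\dot b_j(j)=0$. The block summands do not affect block $(1,1)$. Its entry $(i,j)$ with $i\ne j$ gives

$$\dot a_j(i)\,c_j+\dot b_i(j)\,c_i=0,$$

so both coefficients vanish. Its diagonal entries give $\dot c_j=0$. Hence $\dot a_j=(0,Ue_j)$ and $\dot b_j=(0,V^Te_j)$ for some matrices $U,V$. The slice $s_0$ now reads

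$$\begin{pmatrix}0&V\\U&UY+YV\end{pmatrix}+\begin{pmatrix}0&H\\H&-\Lambda H\Gamma\end{pmatrix}=0.$$

Thus $U=V=-H$ and $UY+YU+\Lambda U\Gamma=0$, which gives $U=0$. The other three block variations then vanish too. The decomposition is regular.

Let $\varphi_1$ and $\varphi_2$ sum the first $n$ coordinates, and let $\varphi_3$ be the $s_0$-coordinate. Every term has value 1, so these decompositions form a family. Four applications of Proposition 2.5 give $n+340n$ terms. The members remain inequivalent, because the original terms determine $Y$ and are the only terms supported on the original coordinates. □

### 2.3 Long decompositions

Take the complete bipartite graph with $m$ vertices on each side. Attach a plane $W_x=\mathbb R^2$ to each vertex $x$. For each neighbor $y$ of $x$, choose a positive vector $u_{xy}\in W_x$, with different neighbors receiving nonparallel vectors. To the edge $xy$ assign the term

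$$t_{xy}=(u_{xy}+u_{yx})^{\otimes3}\in\Big(\bigoplus_xW_x\Big)^{\otimes3}.$$

**Lemma 2.8.** *The $m^2$ terms $t_{xy}$ form a regular decomposition. The union of their supports is covered by $24m$ coordinate fibers.*

*Proof.* Consider a relation among their tangent spaces. Fix an edge $xy$ and a third vertex $z$. Exactly one endpoint is adjacent to $z$; call it $x$. Only the edges $xy$ and $xz$ contribute to the block $W_z\otimes W_x\otimes W_y$, and they give

$$(\dot a_{xy})_z\otimes u_{xy}\otimes u_{yx}+u_{zx}\otimes u_{xz}\otimes(\dot c_{xz})_y=0.$$

The middle vectors are not parallel, so $(\dot a_{xy})_z=0$. By symmetry among the modes, all three variations for the edge $xy$ lie in $W_x\oplus W_y$.

The six blocks that involve both $x$ and $y$, and no other vertex, now receive contributions from this edge alone. Their vanishing forces each of the $x$- and $y$-components of $\dot a_{xy},\dot b_{xy},\dot c_{xy}$ to be a multiple of $u_{xy}$ or $u_{yx}$, respectively. Denote the multipliers by $\alpha_p,\beta_p,\gamma_p$ for $p\in\{x,y\}$.

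The coefficient of block $(p,q,r)$ is $h(p,q,r)=\alpha_p+\beta_q+\gamma_r$, and it vanishes on the six mixed blocks. Then

$$h(x,x,x)=h(x,x,y)+h(x,y,x)-h(x,y,y)=0,$$

and likewise $h(y,y,y)=0$. So the tangent vector of every edge is zero.

Every entry in the supports has two indices in a common plane $W_x$. There are $2m$ planes, three pairs of modes and four choices of those two indices. This gives $24m$ fibers. □

**Proposition 2.9.** *There is an absolute constant $C$ with the following property. For every integer $\ell\ge1$, some family consists of two decompositions into terms, of lengths $r$ and $r+\ell$, where $r\le C\sqrt\ell$.*

*Proof.* Take $m=24+\lceil\sqrt\ell\rceil$. Partition the union of the supports in Lemma 2.8 into at most $24m$ sets, each contained in a fiber. Let $\mathcal T_k$ be the sum of the first $k$ edge terms. Splitting $\mathcal T_k$ along the partition writes it as a sum of $\rho(k)\le24m$ nonnegative terms $p_i$ with disjoint supports.

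The function $\rho$ is nondecreasing. So $k-\rho(k)$ starts at $0$, increases by at most one per step, and reaches at least $m^2-24m\ge\ell$. Choose $k$ with $k-\rho(k)=\ell$, and write $\rho=\rho(k)$.

Add $\rho$ new coordinates in each mode, and put $q_i=e_i^{\otimes3}$ on them. Define block summands of size 1 by $\mathcal L_i(h)=h(p_i-q_i)$. Then

$$\mathcal T_k=\sum_{\text{first }k\text{ edges}}t_{xy}+\sum_i\mathcal L_i(0)=\sum_iq_i+\sum_i\mathcal L_i(1).$$

Both decompositions are regular. In a relation for the first, the entries with three new indices force all block variations to vanish. In a relation for the second, the entries with three old indices do the same, because the $p_i$ are independent. Lemmas 2.2 and 2.8 handle the remaining terms.

The coordinate sums serve as the forms $\varphi_i$. Proposition 2.5 now gives decompositions of lengths $k+85\rho$ and $86\rho$. Their difference is $\ell$, and $86\rho=O(\sqrt\ell)$. □

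## 3 Landscape and Convergence Analysis

We return to an arbitrary order $N\ge3$ and begin with two lemmas. Let $U_n$ denote the span of the mode-$n$ fibers of $\mathcal X$. If $\mathcal X$ has rank at most $R$, then $\dim U_n\le R$.

**Lemma 3.1.** *At a nondegenerate local minimizer of $f_K$, every $H_{(n)}$ has full column rank, and the columns of $A_{(n)}$ lie in $U_n$.*

*Proof.* Suppose that $H_{(n)}\theta=0$ with $\theta\ne0$. For $v\neq0$, the loss is constant along $A_{(n)}+\tau v\theta^T$. This curve has nonzero velocity in $\mathcal M^K$, which contradicts nondegeneracy. Stationarity now gives $A_{(n)}=X_{(n)}^TH_{(n)}(H_{(n)}^TH_{(n)})^{-1}$. □

**Lemma 3.2.** *If all factors in (1.1) have full column rank, then (1.1) is the only regular decomposition of $\mathcal X$ into terms, of any length.*

*Proof.* Let $M_n$ be the operator that multiplies $A^*_{(n)}(:,r)$ by $r$ and acts as $-n$ times the identity on a complement of $U_n$. Applying $M_n$ in mode $n$ of $\mathcal X$ gives the same tensor for every $n$.

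Let $\mathcal X=\sum_st_s$ be regular. For $m\ne n$, the tensors $t_s\times_nM_n-t_s\times_mM_m$ are tangent at $t_s$ and sum to zero, so each vanishes. Hence the factors of $t_s$ are eigenvectors of $M_1,\dots,M_N$ with one common eigenvalue. That eigenvalue must be some $r\in\{1,\dots,R\}$, so $t_s$ is a multiple of the $r$th true term. The $t_s$ are linearly independent and sum to $\mathcal X$, which proves the claim. □

Our main result is the following.

**Theorem 3.3.** *There are absolute constants $c>0$ and $R_0$ such that the following holds for all $N\ge3$, $R\ge R_0$ and $I_1,\dots,I_N\ge R$. There is a nonempty open set of entrywise positive, full-column-rank factors $(A^*_{(1)},\dots,A^*_{(N)})$ such that, for each tensor (1.1) from this set and every integer $K$ with*

$$R\le K\le cR^2,$$

*the loss $f_K$ has at least $2^{cR^2}$ inequivalent nondegenerate spurious local minimizers. Their factors are entrywise positive, so they are also local minimizers under nonnegativity constraints.*

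*Proof.* **Step 1: a tensor with many regular decompositions of every length.** Let $n_0=\lfloor R/682\rfloor$. Take the family of Proposition 2.7 with $n=n_0$. Its members have length at most $R/2$.

Take also the families of Proposition 2.9 for $\ell=1,2,4,\dots,2^{J-1}$. Their shorter lengths add up to at most $3C\,2^{J/2}$. Choose $J$ maximal subject to $3C\,2^{J/2}\le R/2$. Then $2^J\ge c_1R^2$ for an absolute constant $c_1>0$.

Place all these families on disjoint coordinates. Add single terms $e^{\otimes3}$ on further coordinates until the shortest total length is exactly $R$. Call the resulting tensor $\mathcal X_0$. Choosing one member of each family gives a regular decomposition of $\mathcal X_0$, by Lemma 2.2. The linear forms of the separate families combine to forms that are positive on all terms.

The binary expansion of $K-R$ tells us which longer members to choose. Thus $\mathcal X_0$ has at least $2^{n_0^2/6}$ inequivalent regular decompositions of every length $K$ with $R\le K<R+2^J$.

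**Step 2: order, dimensions and positivity.** By Lemma 3.1, the factors of all these decompositions lie in the fiber spans of $\mathcal X_0$, which have dimension at most $R$. Restrict to these spans, append $N-3$ one-dimensional modes, and enlarge mode $n$ to dimension $I_n$. Restriction only shrinks tangent spaces, the new modes leave them unchanged, and the enlargement argument of Lemma 2.2 applies in every order. So the decompositions remain regular.

We still have forms $\varphi_n$ whose tensor product is positive on every term. We can therefore rescale the factors of each term so that $\varphi_n$ is positive on its $n$th factor for every $n$. In mode $n$, use as coordinates a basis of linear forms all close to $\varphi_n$. There are finitely many factors, so all of them become entrywise positive. An invertible change of coordinates preserves regularity. From now on the Frobenius norm refers to these coordinates.

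**Step 3: perturbation.** Each of these finitely many decompositions is a nondegenerate minimizer of the corresponding loss for $\mathcal X_0$. By the implicit function theorem on $\mathcal M^K$, it continues to a nondegenerate local minimizer for every $\mathcal X$ close enough to $\mathcal X_0$. The continued minimizers have positive factors and remain inequivalent.

Fix one of the positive $R$-term decompositions of $\mathcal X_0$. Since $I_n\ge R$, the full-column-rank factor tuples in a small neighborhood of it form a nonempty open set. For a tensor from this set, a continued minimizer with zero loss is a regular decomposition. By Lemma 3.2 it is then the true one.

Hence at least $2^{n_0^2/6}-1$ of the continued minimizers of each width are spurious. The theorem follows on taking $c$ small and $R_0$ large. □

The next theorem gives the upper bounds. Its second part adapts a standard argument for wide linear layers; compare [18].

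**Theorem 3.4.** *Let $\mathcal X$ have rank at most $R$.*

1. *The loss $f_K$ has at most $(2N-1)^{NRK}$ inequivalent nondegenerate local minimizers.*
2. *If $K\ge R^{N-1}$, then every point of the unconstrained parameter space is joined to a zero of $f_K$ by a continuous path along which $f_K$ does not increase. In particular, there is no nondegenerate spurious minimizer.*

*Proof.* (1) Take any finite set of inequivalent nondegenerate minimizers. By Lemma 3.1 we may restrict the factors to the spaces $U_n$. In each mode $n\ge2$, choose a linear form that vanishes on none of their columns, and normalize the columns to have value 1.

The minimizers become distinct nondegenerate critical points of a polynomial of degree at most $2N$ in at most $NRK$ variables. They are isolated complex zeros of its gradient, so Bézout's inequality gives the bound.

(2) One mode at a time, shrink the components of the columns orthogonal to $U_n$ to zero. This does not increase the loss. The columns of $H_{(1)}$ then lie in $U_2\otimes\cdots\otimes U_N$, which has dimension at most $K$.

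If they do not span this space, then $H_{(1)}\theta=0$ for some $\theta$ with an entry $\theta_s=1$. Move along $A_{(1)}-\tau A_{(1)}(:,s)\theta^T$ for $0\le\tau\le1$. The fitted tensor stays fixed, and column $s$ of $A_{(1)}$ becomes zero. The other factors of component $s$ can now be moved at no cost so as to enlarge the span.

After finitely many repetitions the columns of $H_{(1)}$ span the whole space. The loss is then a convex function of $A_{(1)}$ with minimum zero, and a line segment completes the path. □

Theorem 3.3 gives no bound on the conditioning of the true factors and no lower bound on the loss at the spurious minimizers. Both can be obtained at the price of a smaller count and a smaller range of widths.

**Corollary 3.5.** *Fix $N\ge3$ and $\rho\ge1$. There are constants $\kappa,c'>0$ such that the following holds for all large $R$. Some tensor (1.1) has nonnegative $R\times R$ factors with condition numbers at most $\kappa$, and for every $R\le K\le\rho R$ its loss has at least $2^{c'R}$ inequivalent nondegenerate local minimizers with nonnegative factors and*

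$$f_K\ge c'\|\mathcal X\|_F^2.$$

*Proof.* Fix $R_1\ge R_0$ with $cR_1\ge2\rho$, and fix one tensor from Theorem 3.3 with rank $R_1$ and all dimensions equal to $R_1$. Let $\mathcal X$ be the direct sum of $m=\lfloor R/R_1\rfloor$ copies of it and $R-mR_1$ unit entries. Its factors are block diagonal, with condition numbers bounded independently of $R$.

Fit each unit entry by one term. Distribute the remaining components so that each copy receives a width between $R_1$ and $cR_1^2$, which is possible for large $R$. Choose a nondegenerate spurious minimizer in each copy. There are at least $2^m$ choices. Each has loss at least a constant times $m$, while $\|\mathcal X\|_F^2=O(m)$.

It remains to check that the union is a nondegenerate minimizer. Split the variation of each column into a part inside its own block and a part outside. The residual is block diagonal. Since $N\ge3$, it is orthogonal to every first- or second-order change in the fitted tensor that involves an outside part.

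Therefore the gradient vanishes, and the Hessian is the sum of the block Hessians and the squared norm of the first-order change caused by the outside parts. The contributions to that change from different blocks or modes have disjoint supports. Each depends injectively on its outside variation, by Lemma 3.1. So the Hessian is positive definite on $\mathcal M^K$. □

We finally show that momentum and fiber sampling do not remove these traps. The argument is a local Lyapunov estimate; related results without momentum appear in [5].

**Theorem 3.6.** *Let $\hat A$ be a nondegenerate local minimizer of $f_K$ with positive entries. Fix $\beta\in[0,1)$, a sample size $B$ and $\delta>0$. There are a neighborhood $\mathcal V$ of $\hat A$ and a number $\eta>0$ with the following property. If $A^{(0)}=A^{(-1)}\in\mathcal V$ and the deterministic stepsizes $\alpha_k>0$ satisfy*

$$\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2\le\eta,$$

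*then, with probability at least $1-\delta$, the rank-one terms generated by (1.3) converge to those of $\hat A$.*

*Proof.* Write $f=f_K$, and let $\mathbb E_k$ denote expectation given the history before iteration $k$. Extend $G^{(k)}$ by zero on the other blocks. Then $\mathbb E_kG^{(k)}=P\nabla f(A^{(k)})$, where $P$ multiplies block $n$ by $1/(NJ_n)$. Define

$$q_{ns}(A)=J_n\|A_{(n)}(:,s)\|^2-J_1\|A_{(1)}(:,s)\|^2,\qquad V=f-f(\hat A)+\|q-q(\hat A)\|^2.$$

Scaling invariance of $f$ gives $\langle\nabla q_{ns},P\nabla f\rangle=0$.

Choose a closed ball $\mathcal U$ of radius $r$ about $\hat A$ inside the positive orthant. By nondegeneracy we can take it so small that $f\ge f(\hat A)$ on $\mathcal U$, and that either of the conditions $f=f(\hat A)$ and $\nabla f=0$ forces the terms to equal those of $\hat A$. A rescaling that preserves $q$ changes all column norms of a term in the same direction. If it also preserves the term, it is trivial. Thus $V>0$ on $\mathcal U\setminus\{\hat A\}$.

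Put

$$D_k=A^{(k)}-A^{(k-1)},\qquad\gamma=\frac{\beta}{N-\beta},\qquad Z_k=A^{(k)}+\gamma D_k,$$

and stop the process when $\|Z_k-\hat A\|\ge r/2$. Stochastic gradients are bounded on $\mathcal U$. Hence, while the iterates stay in $\mathcal U$,

$$\|D_k\|\le Cd_k,\qquad d_k=\sum_{j<k}\beta^{k-1-j}\alpha_j,\qquad\sum_kd_k^2\le\frac{\eta}{(1-\beta)^2}.$$

For small $\eta$, induction shows that $A^{(k)}$ and $Z_k$ lie in $\mathcal U$, and that the projection is inactive, up to and including the stopping time.

Before that time, $\mathbb E_kD_{k+1}=-\alpha_kP\nabla f(A^{(k)})+(\beta/N)D_k$. Since $(1+\gamma)\beta/N=\gamma$, it follows that

$$\mathbb E_k[Z_{k+1}-Z_k]=-(1+\gamma)\alpha_kP\nabla f(A^{(k)}).$$

We have $\nabla f(A^{(k)})=\nabla f(Z_k)+O(d_k)$ and $\alpha_k\le d_{k+1}$. Taylor's formula therefore yields, for some $c_0>0$,

$$\mathbb E_kV(Z_{k+1})\le V(Z_k)-c_0\alpha_k\|\nabla f(Z_k)\|^2+C(d_k^2+d_{k+1}^2).\tag{3.1}$$

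Let $v_0>0$ be the minimum of $V$ on $r/2\le\|A-\hat A\|\le r$. The maximal inequality for nonnegative supermartingales bounds the probability of ever stopping by $(V(A^{(0)})+C'\eta)/v_0$. This is at most $\delta$ when $\mathcal V$ and $\eta$ are small.

Apply the Robbins–Siegmund theorem [14] to (3.1) for the stopped process. Almost surely on the event of never stopping, $V(Z_k)$ converges and $\sum_k\alpha_k\|\nabla f(Z_k)\|^2<\infty$. The same Taylor expansion writes the stopped sequence $q(Z_k)$ as an $L^2$-bounded martingale plus an absolutely convergent series. Hence $q(Z_k)$ converges, and so does $f(Z_k)$.

Since $\sum_k\alpha_k=\infty$, the gradients tend to zero along a subsequence. The limit of $f(Z_k)$ is therefore $f(\hat A)$. The choice of $\mathcal U$ and $D_k\to0$ give the convergence of the terms. □

**Remark 3.7.** After scaling the tensor in Theorem 3.3, all the minimizers constructed there have factors with entries in $(0,1)$. Suppose that the initial entries are independent and uniform on $(0,1)$ and that the stepsizes are as in Theorem 3.6. Then mBrasCPD converges to each of these minimizers with positive probability. We do not estimate the total probability of their basins.

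## 4 Explicit Examples

We have not optimized the constants in Theorem 3.3. Two simpler third-order examples show the effects separately, with explicit sizes.

### 4.1 Exact rank seven

For $p\in\{0,1\}^3$, let $g_p=(1,p)\in\mathbb R^4$ and $\kappa_p=(-1)^{p_1+p_2+p_3}$. Parts (1) and (2) of Lemma 2.3 hold for these eight vectors, with the same proofs. Put $c_0=0$, and let the other seven vectors $c_p$ form a basis of $\mathbb R^7$. For each $q\in\{0,1\}^3$,

$$\sum_pg_p\otimes g_p\otimes c_p=\sum_{p\ne q}g_p\otimes g_p\otimes(c_p-\kappa_p\kappa_qc_q).$$

The seven third factors on the right form a basis. Contracting a tangent relation with the dual basis and applying part (2) shows that the first two factors vary only by scaling. Part (1) then shows that the relation is trivial.

So the tensor has eight regular seven-term decompositions. Embed it in $\mathbb R^{7\times7\times7}$ and perturb one decomposition so that its factors are invertible. As in Step 3 of the proof of Theorem 3.3, the unconstrained loss $f_7$ has at least seven nondegenerate spurious minimizers.

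### 4.2 Quadratic width

Let $R=24m$ and $R<K\le m^2$. By Lemma 2.8, the sum of any $K$ edge terms has a regular decomposition of length $K$, although it is a sum of at most $R$ nonnegative terms. Split terms of the latter sum until there are exactly $R$. Steps 2 and 3 of the proof of Theorem 3.3 then give a rank-$R$ tensor with positive invertible factors and a nondegenerate spurious minimizer of width $K$. Thus, if the tensor may depend on $K$, such minimizers occur up to width $(R/24)^2$.

## 5 Conclusion

Exactness, uniqueness, positivity and full column rank do not make the least squares CPD landscape benign. For each fixed order $N\ge3$, the maximal number of nondegenerate spurious minimizers at the exact rank is $2^{\Theta(R^2)}$. For third-order tensors, the worst-case width needed to remove all barriers from the unconstrained loss is $\Theta(R^2)$. The positive minimizers constructed here are local traps for the momentum block-randomized algorithm under small Robbins–Monro stepsizes. A recovery guarantee in that regime therefore needs further assumptions on the data or on the initialization. For $N\ge4$, the width threshold lies between $cR^2$ and $R^{N-1}$, and its exact order remains open.
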